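# Existence Results for Systems of Elliptic Equilibrium Problems beyond Quasimonotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite systems of quasilinear elliptic equations, variational inequalities and associated vector equilibrium problems. We assume standard growth and coercivity, and allow pointwise convex constraints that contain a ball about the origin, locally uniformly. We prove that every such system of variational inequalities has a measure-valued solution satisfying the full matrix of div–curl identities. Consequently, if the lower-order terms are affine in the gradient, a weak solution exists whenever the flux is quasimonotone after multiplication by an invertible matrix. This matrix may depend arbitrarily on the point and the unknown, and continuously on the gradient. For games in which each player's conductivity depends on the other players' gradients, we obtain Nash equilibria when a gain matrix has spectral radius at most one. One-dimensional examples show that this bound is sharp. On general bounded closed convex sets, such games can lack an equilibrium however weak the coupling is.

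**Mathematics Subject Classification (2020).** 49J40, 35J57, 35J62, 91A10.

**Key words:** $(S)_+$-conditions, Nash equilibria, Quasimonotonicity, Systems of variational inequalities, Young measures

## 1. Introduction

Systems of equilibrium problems describe several agents, each solving a problem whose data depend on the choices of the others. In infinite dimensions, the main difficulty is that this dependence is seldom weakly continuous. A basic example is the Nash problem for variational integrals, studied by Bensoussan and Frehse [1]. Its optimality conditions form a quasilinear elliptic system which in general is neither variational nor monotone.

Ansari et al. [2] introduced systems of vector equilibrium problems. Fang et al. [3] solved such systems on bounded closed convex sets by extending the $(S)_+$-condition of Browder [4] to families of mappings. Their condition keeps the inequalities of the players separate, whereas the classical approach of Rosen [5] adds them with fixed weights. For elliptic systems $-\operatorname{div}a(x,u,Du)+b=f$, the monotonicity assumption of Leray and Lions [6] was relaxed by Zhang [7] to quasimonotonicity, that is, to conditions of the type
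$$\int a(x,z,G+D\phi(y)):D\phi(y)\,dy\geqslant0\qquad\text{for all matrices }G\text{ and test functions }\phi .$$
Landes [8] related this condition to pseudomonotonicity, and Dolzmann et al. [9] and Hungerbühler [10] developed the theory with Young measures. To our knowledge, quasimonotonicity and its strict variants are the weakest general structure conditions known to give weak solutions of nonvariational systems with rough data.

In this paper we carry the separation used in [3] further, and obtain an identity for every pair of components at almost every point. This requires no monotonicity or ellipticity (Theorem 4.1). It follows that existence needs only a condition at one triple $(x,z,G)$ at a time (Theorem 4.2). For instance, under the standing assumptions of Section 2 and for $b$ affine in the gradient, it suffices that
$$\int \Lambda(x,z,G)\,a(x,z,G+D\phi(y)):D\phi(y)\,dy\geqslant0, \tag{1.1}$$
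where the matrix $\Lambda$ is invertible and continuous in $G$. It need not be symmetric, positive, or measurable in $x$.

As an example, for $0<\varepsilon\leqslant1$ and arbitrary $f_1,f_2\in H^{-1}(\Omega)$, the game
$$J_i(u)=\frac12\int_\Omega\Big(1+\frac{\varepsilon}{1+|Du_j|^2}\Big)|Du_i|^2dx-\langle f_i,u_i\rangle,\qquad\{i,j\}=\{1,2\}, \tag{1.2}$$
has a Nash equilibrium in $H^1_0(\Omega)^2$. Yet for $f=0$ and every $\varepsilon>0$ it has none on some pair of bounded closed convex sets. So it satisfies no hypothesis that guarantees equilibria on all such sets.

Our identities are those which the div–curl lemma of Murat and Tartar [11] gives for a sequence of exact solutions. The point is to obtain them when no such sequence is available. A related scalar identity occurs in the work of Demoulini [12] on problems with a potential, and a div–curl inequality is used in [9, 10]. We localize Galerkin approximations by a commutator property of finite elements, as Guermond [13] did for the Navier–Stokes equations. We combine it with truncation ideas of Boccardo and Murat [14] and Diening et al. [15].

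Section 2 contains the tools and the formulation of the problems. Section 3 introduces the local conditions, and Section 4 proves the existence theorems. Section 5 treats games such as (1.2).

## 2. Preliminaries and Formulations

Let $\Omega\subset R^n$ be nonempty, bounded and open, and let $1<p<\infty$ and $p'=p/(p-1)$. Put $I=\{1,\dots,N\}$, $X_i=W_0^{1,p}(\Omega;R^{m_i})$, $X=\prod_{i\in I}X_i$ and $m=\sum_i m_i$. Vectors $z\in R^m$ and matrices $F\in\mathbb M=R^{m\times n}$ are split into the corresponding blocks $z_i$ and $F_i$. We write $F:G=\operatorname{tr}(FG^T)$ and $U=(0,1)^n$. A continuous $\psi:\mathbb M\to R$ has *$p$-growth* if $|\psi(F)|\leqslant C(1+|F|^p)$.

DEFINITION 2.1. For $G\in\mathbb M$, let $\mathcal Y(G)$ be the set of probability measures $\nu$ on $\mathbb M$ for which there are $\phi_k\in C_c^\infty(U;R^m)$ such that
$$\int_U\psi(G+D\phi_k)\,dy\to\int\psi\,d\nu\qquad\text{for every }\psi\text{ with }p\text{-growth}.$$

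These are the homogeneous $W^{1,p}$ gradient Young measures with barycenter $G$. We need three known results.

LEMMA 2.1 ([16, 17]). *A probability measure $\nu$ belongs to $\mathcal Y(G)$ if and only if it has finite $p$th moment and barycenter $G$, and $\psi(G)\leqslant\int\psi\,d\nu$ for every quasiconvex $\psi$ with $p$-growth.*

Quasiconvexity is meant in the sense of Morrey, and it implies convexity along rank-one lines. The lemma therefore shows that $\mathcal Y(G)$ is convex and that
$$\tfrac12\nu+\tfrac12\delta_{G+2H}\in\mathcal Y(G+H)\qquad\text{if }\nu\in\mathcal Y(G),\ \operatorname{rank}H=1. \tag{2.1}$$

LEMMA 2.2 ([16, 17]). *Let $u^k\to u$ weakly in $X$. There are a subsequence and a measurable family $\nu_x\in\mathcal Y(Du(x))$, with $\int_\Omega\int|F|^pd\nu_x\,dx<\infty$, having the following properties. For a Carathéodory function $\Phi(x,z,F)$, put $\Phi_k=\Phi(\cdot,u^k,Du^k)$ and $\bar\Phi(x)=\int\Phi(x,u(x),F)\,d\nu_x(F)$.*

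(i) *If $\{y_k\}$ is equi-integrable and $y_k-\Phi_k\to0$ in measure, then $y_k\to\bar\Phi$ weakly in $L^1(\Omega)$.*

(ii) *If the negative parts of $\Phi_k$ are equi-integrable, then $\liminf\int_\Omega\Phi_k\geqslant\int_\Omega\bar\Phi$.*

Part (i) is usually stated for $y_k=\Phi_k$. The form above follows by truncating $y_k$ and $\Phi$ at the same level and letting the level tend to infinity.

LEMMA 2.3 (Lemma 1.2, [18]). *Let $\{w_k\}$ be bounded in $W^{1,p}(\Omega)$. Along a subsequence there are $\tilde w_k\in W^{1,p}(\Omega)$ such that $\{|D\tilde w_k|^p\}$ is equi-integrable and the measure of $\{\tilde w_k\ne w_k\text{ or }D\tilde w_k\neq Dw_k\}$ tends to zero.*

From now on, $a:\Omega\times R^m\times\mathbb M\to\mathbb M$ and $b:\Omega\times R^m\times\mathbb M\to R^m$ are Carathéodory mappings, and $Q_i(x)\subset R^{m_i}$ are closed convex sets. We always assume the following.

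(A1) $|a|+|b|\leqslant g_1(x)+c_1(|z|^{r/p'}+|F|^{p-1})$, where $g_1\in L^{p'}(\Omega)$, $p\leqslant r<\infty$, and $X$ embeds in $L^r$.

(A2) $a:F+b\cdot z\geqslant c_0|F|^p-c_1|z|^q-g_0(x)$, where $c_0>0$, $1\leqslant q<p$ and $g_0\in L^1(\Omega)$.

(A3) The functions $x\mapsto\operatorname{dist}(z_i,Q_i(x))$ are measurable, and $Q_i(x)$ contains the ball of radius $\rho(x)$ about $0$, where $\rho:\Omega\to(0,\infty)$ is continuous.

Put $K_i=\{v_i\in X_i:v_i(x)\in Q_i(x)\text{ a.e.}\}$ and $K=\prod_iK_i$. Define $T=(T_i)_{i\in I}:X\to X^*$ by
$$\langle T_iu,v_i\rangle=\int_\Omega\big(a_i(x,u,Du):Dv_i+b_i(x,u,Du)\cdot v_i\big)dx.$$
Given $f\in X^*$, the system of variational inequalities is to find $u\in K$ such that for all $i\in I$,
$$\text{(SVIP)}\qquad\langle T_iu-f_i,v_i-u_i\rangle\geqslant0,\quad\forall v_i\in K_i.$$
Next, let $J_i:X\to Y_i$, where $Y_i$ is a Banach space ordered by a closed convex cone $C_i$ with nonempty interior. Write $u_{\bar i}=(u_j)_{j\neq i}$. The associated system of vector equilibrium problems is to find $u\in K$ such that for all $i\in I$,
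$$\text{(SVEP)}\qquad J_i(u_{\bar i},v_i)-J_i(u)\notin-\operatorname{int}C_i,\quad\forall v_i\in K_i.$$

**Special Cases:**

(1) If $Q_i(x)=R^{m_i}$ for all $i$, then (SVIP) is the Dirichlet problem for $-\operatorname{div}a+b=f$.

(2) If the $Q_i(x)$ are intervals, then (SVIP) is a system of obstacle problems.

(3) If $Y_i=R$ and $C_i=R_+$, then (SVEP) is the Nash equilibrium problem.

## 3. Local $(S)$-Conditions

In the sequential form of the definition in [3], the family $\{T_i\}_{i\in I}$ is of *class* $(S)_+$ if
$$u^k\to u\text{ weakly and }\limsup\langle T_iu^k,u_i^k-u_i\rangle\leqslant0\ \ \forall i\in I\quad\Longrightarrow\quad u^k\to u\text{ strongly}.$$
To localize it, fix $(x,z)$ and define the *defect* of $\nu\in\mathcal Y(G)$ to be the $m\times m$ matrix
$$E(\nu)=\int a(x,z,F)(F-G)^T\,d\nu(F).$$
For every $m\times m$ matrix $\Lambda$ we have $\operatorname{tr}(\Lambda E(\nu))=\int\Lambda a(x,z,F):(F-G)\,d\nu$. We denote the traces of the diagonal blocks of $E(\nu)$ by
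$$d_i(\nu)=\int a_i(x,z,F):(F_i-G_i)\,d\nu .$$

DEFINITION 3.1. A measure $\nu\in\mathcal Y(G)$ is *balanced* at $(x,z)$ if $E(\nu)=0$. We say that

(i) $a$ is of *class* $(S)_{\rm loc}$ if, for a.e. $x$ and all $z,G$, the only balanced measure in $\mathcal Y(G)$ is $\delta_G$;

(ii) $(a,b)$ is of *class* $(M)_{\rm loc}$ if, for a.e. $x$ and all $z,G$, every balanced $\nu\in\mathcal Y(G)$ satisfies
$$\int a(x,z,F)\,d\nu=a(x,z,G),\qquad\int b(x,z,F)\,d\nu=b(x,z,G).$$

*Remark 3.1.*

(1) If $a$ is of class $(S)_{\rm loc}$, then $(a,b)$ is of class $(M)_{\rm loc}$ for every $b$.

(2) Strict $p$-quasimonotonicity [9, 10] means that $\operatorname{tr}E(\nu)>0$ for $\nu\neq\delta_G$. It implies $(S)_{\rm loc}$.

(3) Class $(S)_{\rm loc}$ also holds if for each $(x,z,G)$ there is a matrix $\Lambda$ with $\Lambda(a(x,z,F)-a(x,z,G)):(F-G)>0$ for all $F\neq G$.

In general, $(S)_{\rm loc}$ is equivalent to the existence of a finite hierarchy of weights at each $(x,z,G)$.

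PROPOSITION 3.1. *Fix $(x,z,G)$. The only balanced measure in $\mathcal Y(G)$ is $\delta_G$ if and only if there are matrices $\Lambda_1,\dots,\Lambda_s$, $s\leqslant m^2$, with the following property: for each $\nu\in\mathcal Y(G)\setminus\{\delta_G\}$, the numbers $\operatorname{tr}(\Lambda_lE(\nu))$ are not all zero, and the first nonzero one is positive.*

*Proof.* Sufficiency is clear. For necessity, note that $E$ is affine on the convex set $\mathcal Y(G)\setminus\{\delta_G\}$. Its image $\mathcal D$ is thus convex and does not contain $0$. Choose a nonzero linear functional that is nonnegative on $\mathcal D$, intersect $\mathcal D$ with its kernel, and repeat inside the kernel. After at most $m^2$ steps the intersection is empty. Each functional chosen is the restriction of one of the form $\operatorname{tr}(\Lambda\,\cdot)$. □

By contrast, the condition of [3] forces weights that work for all gradients at once.

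PROPOSITION 3.2. *Let $a=a(F)$ and $b=0$, and let $\{T_i\}_{i\in I}$ be of class $(S)_+$. Then $a$ is of class $(S)_{\rm loc}$. Moreover, there is a nonzero $\lambda\in R^N_+$ such that $\sum_i\lambda_id_i(\nu)\geqslant0$ for all $G$ and all $\nu\in\mathcal Y(G)$.*

*Proof.* Take finitely many $\nu^l\in\mathcal Y(G^l)$ and $t_l>0$. Choose disjoint closed cubes $W_l\subset\Omega$ with volumes proportional to $t_l$, and $u\in X$ with $Du=G^l$ on $W_l$. Tile $W_l$ by small cubes, and on each of them add to $u$ a rescaled copy of the function $\phi_k$ associated with $\nu^l$. If the tilings become fine quickly enough, we obtain $u^k\to u$ weakly with
$$\langle T_iu^k,u_i^k-u_i\rangle\to\sum_l|W_l|\,d_i(\nu^l),\qquad\|Du^k-Du\|_p^p\to\sum_l|W_l|\int|F-G^l|^pd\nu^l .$$
Hence, if $\sum_lt_ld_i(\nu^l)\leqslant0$ for all $i$, then every $\nu^l$ is a Dirac mass. This proves the first assertion. It also shows that the convex cone generated by the vectors $(d_i(\nu))_{i\in I}$ misses $-\operatorname{int}R^N_+$. Separation gives $\lambda$. □

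No strictness is needed when the weights are invertible and continuous in the gradient.

PROPOSITION 3.3. *Let $b$ be affine in $F$. Suppose that for a.e. $x$ and every $z$ there is a continuous mapping $\Lambda(x,z,\cdot)$ from $\mathbb M$ to the invertible $m\times m$ matrices such that (1.1) holds for all $G\in\mathbb M$ and $\phi\in C_c^\infty(U;R^m)$. Then $(a,b)$ is of class $(M)_{\rm loc}$.*

*Proof.* We suppress $(x,z)$. By (1.1) and Definition 2.1, $\operatorname{tr}(\Lambda(G)E(\mu))\geqslant0$ for all $G$ and all $\mu\in\mathcal Y(G)$.

Let $\nu\in\mathcal Y(G)$ be balanced and put $\bar a=\int a\,d\nu$. For $H$ of rank one and $t\neq0$, the measure $\mu=\frac12\nu+\frac12\delta_{G+2tH}$ belongs to $\mathcal Y(G+tH)$ by (2.1). Since $E(\nu)=0$,
$$E(\mu)=\frac t2\big(a(G+2tH)-\bar a\big)H^T.$$
Thus $t\,\Lambda(G+tH)(a(G+2tH)-\bar a):H\geqslant0$. Dividing by $|t|$ and letting $t\to0$ from both sides gives $\Lambda(G)(a(G)-\bar a):H=0$. Rank-one matrices span $\mathbb M$ and $\Lambda(G)$ is invertible, so $\bar a=a(G)$. The identity for $b$ holds because $b$ is affine. □

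EXAMPLE 3.1. Let $a_0:\mathbb M\to\mathbb M$ be quasimonotone, and let
$$a(x,z,F)=B_1(x,z)\,a_0\big(B_2(x,z)F\big)$$
with invertible matrices $B_1,B_2$. Then (1.1) holds with $\Lambda=B_2^TB_1^{-1}$. So the equations and the unknowns may be mixed by unrelated state-dependent matrices, provided (A1) and (A2) are preserved. Section 5 gives fluxes $a(F)$ of class $(S)_{\rm loc}$ for which no constant weight works.

## 4. Existence Results

Triangulate $R^n$ by dividing each cube of the grid $hZ^n$ into $n!$ simplices in the standard way. Let $S_h$ be the space of continuous real functions that are affine on each simplex. Let $V_h$ consist of those with compact support in $\Omega$. Then $V_h$ is finite-dimensional, and $\operatorname{dist}(v,V_h^m)\to0$ as $h\to0$ for every $v\in X$.

We use a projection of the type introduced in [19]. For each node, choose a simplex having it as a vertex. Define $\Pi_hw\in S_h$ at that node as the value of the affine function which has the same moments of order at most one as $w$ on the chosen simplex. Then $\Pi_h$ is linear and is the identity on $S_h$. Let $\mathcal A_hw(x)$ be the mean of $w$ over the ball $B(x,3\sqrt n\,h)$. With $C$ depending only on $n$,
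$$|\Pi_hw|\leqslant C\mathcal A_h|w|,\qquad|D\Pi_hw|\leqslant C\mathcal A_h|Dw|\quad\text{a.e.} \tag{4.1}$$
Indeed, scaling gives the first bound and also $|D\Pi_hw|\leqslant Ch^{-1}\mathcal A_h|w|$. Subtracting from $w$ its mean over the ball and applying the Poincaré inequality gives the second.

LEMMA 4.1. *Let $h_k\to0$, let $w_k\in V_{h_k}$ converge weakly to $0$ in $W_0^{1,p}(\Omega)$, and let $\varphi\in C_c^\infty(\Omega)$. Along a subsequence there are $\psi_k\in V_{h_k}$, supported in a fixed compact subset of $\Omega$, such that*

(1) *$\|\psi_k\|_\infty\to0$;*

(2) *$\{|D\psi_k|^p\}$ is equi-integrable;*

(3) *$D\psi_k-\varphi Dw_k\to0$ in $L^1(\Omega)$.*

*Proof.* We have $w_k\to0$ in $L^p$. Take $\tilde w_k$ from Lemma 2.3. Since $\tilde w_k\to0$ in measure, there are $\delta_k\to0$ such that the measure of $\{|\tilde w_k|\geqslant\delta_k\}$ tends to zero. Truncation at $\pm\delta_k$ preserves both conclusions of Lemma 2.3, so we may assume that $|\tilde w_k|\leqslant\delta_k$.

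Write $\Pi=\Pi_{h_k}$ and $\mathcal A=\mathcal A_{h_k}$, extend functions by zero, and put $\psi_k=\Pi(\varphi\tilde w_k)$. The first bound in (4.1) gives (1), and also the assertion on supports for large $k$. The second bound and Jensen's inequality give
$$|D\psi_k|^p\leqslant C\mathcal A\big(|D(\varphi\tilde w_k)|^p\big).$$
Averaging over translations preserves equi-integrability, so (2) holds.

The functions $\varphi(\tilde w_k-w_k)$ are bounded in $W^{1,p}$. They vanish, together with their gradients, outside sets whose measures tend to zero. Hence they tend to zero in $W^{1,1}$, and (4.1) shows that $D\psi_k-D\Pi(\varphi w_k)\to0$ in $L^1$.

Finally, $\Pi w_k=w_k$. So for $x$ in the interior of a simplex,
$$D\Pi(\varphi w_k)(x)-\varphi(x)Dw_k(x)=D\Pi\big((\varphi-\varphi(x))w_k\big)(x),$$
where $\varphi(x)$ is treated as a constant. By (4.1), the modulus of the right side is at most $C\|D\varphi\|_\infty\,\mathcal A(h_k|Dw_k|+|w_k|)(x)$, which tends to zero in $L^1$. This proves (3). □

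THEOREM 4.1. *Assume only (A1)–(A3), and let $f\in X^*$. There are $u\in K$ and a measurable family $\nu_x\in\mathcal Y(Du(x))$ such that*

(1) *$\nu_x$ is balanced at $(x,u(x))$ for a.e. $x\in\Omega$;*

(2) *the functions $\bar a(x)=\int a(x,u(x),F)\,d\nu_x$ and $\bar b(x)=\int b(x,u(x),F)\,d\nu_x$ belong to $L^{p'}$, and for all $i\in I$,*
$$\int_\Omega\big(\bar a_i:D(v_i-u_i)+\bar b_i\cdot(v_i-u_i)\big)dx\geqslant\langle f_i,v_i-u_i\rangle,\quad\forall v_i\in K_i.$$

*Proof. Step 1: Approximation.* Let $P(x,\cdot)$ be the projection onto $Q(x)=\prod_iQ_i(x)$, and put
$$\beta(x,z)=\frac{z-P(x,z)}{1+|z-P(x,z)|}.$$
This is a Carathéodory mapping with $|\beta|\leqslant1$, and it vanishes exactly for $z\in Q(x)$. Moreover,
$$\beta(x,z)\cdot(z-y)\geqslant0\quad\forall y\in Q(x),\qquad\beta(x,z)\cdot z\geqslant\rho(x)|\beta(x,z)|. \tag{4.2}$$
The second inequality follows from the first with $y=\rho\beta/|\beta|$.

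Let $\{v^l\}$ be a dense sequence in $K$. Choose $h_k\leqslant1/k$ so that for each $l\leqslant k$ there is $v^{l,k}\in V_{h_k}^m$ with $\|v^{l,k}-v^l\|_X\leqslant k^{-2}$. By (A2),
$$\langle Tv-f,v\rangle\geqslant c\|v\|_X^p-C\qquad\forall v\in X,$$
with $c>0$. This estimate, (4.2) and Brouwer's theorem give $u^k\in V_{h_k}^m$ such that
$$\langle Tu^k-f,v\rangle+k\int_\Omega\beta(x,u^k)\cdot v\,dx=0,\qquad\forall v\in V_{h_k}^m. \tag{4.3}$$
Taking $v=u^k$ yields
$$\|u^k\|_X+k\int_\Omega\rho\,|\beta(x,u^k)|\,dx\leqslant C. \tag{4.4}$$

Along a subsequence, $u^k\to u$ weakly in $X$, strongly in $L^p$ and almost everywhere. By (4.4) and Fatou's lemma, $\beta(x,u)=0$ a.e., so $u\in K$. Let $\nu_x$ be given by Lemma 2.2. The functions $a^k=a(\cdot,u^k,Du^k)$ and $b^k=b(\cdot,u^k,Du^k)$ are bounded in $L^{p'}$. By Lemma 2.2(i), they converge weakly in $L^{p'}$ to $\bar a$ and $\bar b$.

*Step 2: The measures are balanced.* Fix $\xi,\eta\in R^m$ and $\varphi\in C_c^\infty(\Omega)$. Choose $y_k\in V_{h_k}$ converging strongly to $\eta\cdot u$ in $W_0^{1,p}(\Omega)$, and apply Lemma 4.1 to $w_k=\eta\cdot u^k-y_k$. Passing to a subsequence does not change $\nu_x$.

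Take $v=\psi_k\xi$ in (4.3). Since $\psi_k\to0$ weakly in $W_0^{1,p}$ and uniformly, the terms containing $f$ and $b^k$ tend to zero. The penalty term is at most $C\|\psi_k\|_\infty$ in modulus by (4.4), because $\rho$ is bounded away from zero on a compact set containing the supports. Hence
$$\int_\Omega\xi^Ta^kD\psi_k\,dx\to0,$$
where $D\psi_k$ is regarded as a column vector.

These integrands are equi-integrable, by Hölder's inequality and Lemma 4.1(2). By Lemma 4.1(3),
$$D\psi_k-\varphi\,(Du^k-Du)^T\eta\to0\quad\text{in measure}.$$
Since $a^k$ is bounded in $L^{p'}$, the product of this difference with $\xi^Ta^k$ also tends to zero in measure. We may therefore apply Lemma 2.2(i) with
$$\Phi(x,z,F)=\varphi(x)\,\xi^Ta(x,z,F)(F-Du(x))^T\eta.$$
It gives $\int_\Omega\varphi\,\xi^TE(\nu_x)\eta\,dx=0$. The function $x\mapsto E(\nu_x)$ is integrable by (A1), and $\varphi,\xi,\eta$ are arbitrary. This proves (1).

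*Step 3: The inequalities.* Put $e_k=a^k:Du^k+b^k\cdot u^k$, and take $v=v^{l,k}-u^k$ in (4.3). By (4.2),
$$k\int_\Omega\beta(x,u^k)\cdot(v^{l,k}-u^k)\,dx\leqslant k\|v^{l,k}-v^l\|_{L^1}\to0.$$
It follows, first for $v=v^l$ and then by density for all $v\in K$, that
$$\limsup\int_\Omega e_k\,dx\leqslant\int_\Omega(\bar a:Dv+\bar b\cdot v)\,dx-\langle f,v-u\rangle. \tag{4.5}$$
By (A2), the negative parts of $e_k$ are equi-integrable. Lemma 2.2(ii) and (1) now give
$$\liminf\int_\Omega e_k\,dx\geqslant\int_\Omega\big(\operatorname{tr}E(\nu_x)+\bar a:Du+\bar b\cdot u\big)dx=\int_\Omega(\bar a:Du+\bar b\cdot u)\,dx.$$
Combining this with (4.5) for $v=(u_{\bar i},v_i)$ proves (2). □

THEOREM 4.2. *Assume (A1)–(A3). If $(a,b)$ is of class $(M)_{\rm loc}$, then (SVIP) is solvable for every $f\in X^*$. If $a$ is of class $(S)_{\rm loc}$, then a subsequence of the solutions of (4.3) converges strongly in $X$ to a solution of (SVIP).*

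*Proof.* Take $u$ and $\nu_x$ from Theorem 4.1. Class $(M)_{\rm loc}$ gives $\bar a=a(\cdot,u,Du)$ and $\bar b=b(\cdot,u,Du)$, so $u$ solves (SVIP).

Under $(S)_{\rm loc}$ we have $\nu_x=\delta_{Du(x)}$. Lemma 2.2(i) with $\Phi=\min\{1,|F-Du(x)|\}$ shows that $Du^k\to Du$ in measure. Thus the nonnegative functions $e_k+c_1|u^k|^q+g_0$ converge in measure. By (4.5) with $v=u$, the upper limit of their integrals does not exceed the integral of their limit. Hence they converge in $L^1$. They dominate $c_0|Du^k|^p$, so Vitali's theorem gives $Du^k\to Du$ in $L^p$. □

Theorem 4.2 and Proposition 3.3 give the following result. For the identity weight, its hypothesis is quasimonotonicity.

COROLLARY 4.1. *Assume (A1)–(A3), and let $b$ be affine in $F$. Suppose that (1.1) holds for a.e. $x$ and all $z,G,\phi$, with matrices $\Lambda(x,z,G)$ that are invertible and continuous in $G$. Then (SVIP) is solvable for every $f\in X^*$.*

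COROLLARY 4.2. *For each $i\in I$, suppose that some nonzero $y_i^*\in Y_i^*$, nonnegative on $C_i$, satisfies*
$$y_i^*(J_i(u))=\int_\Omega L_i(x,u,Du)\,dx-\langle f_i,u_i\rangle,\quad\forall u\in X,$$
*where $L_i$ is convex and differentiable in $(z_i,F_i)$. Put $a_i=D_{F_i}L_i$ and $b_i=D_{z_i}L_i$. If these Carathéodory mappings and the constraints satisfy (A1)–(A3), and $(a,b)$ is of class $(M)_{\rm loc}$, then (SVEP) is solvable.*

*Proof.* Let $u$ solve (SVIP). By convexity,
$$y_i^*\big(J_i(u_{\bar i},v_i)-J_i(u)\big)\geqslant\langle T_iu-f_i,v_i-u_i\rangle\geqslant0,\quad\forall v_i\in K_i.$$
Since $y_i^*$ is negative on $-\operatorname{int}C_i$, the conclusion follows. □

*Remark 4.1.* Unlike the theorem of [3], these results concern finitely many differential operators and pointwise constraints. Theorem 5.3 shows that arbitrary convex constraints cannot be admitted.

## 5. Games with Coupled Conductivities

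Let $p=2$ and
$$a_i(x,z,F)=\alpha_i(x,z,F)F_i,\qquad1\leqslant\alpha_i\leqslant c_1, \tag{5.1}$$
with Carathéodory functions $\alpha_i$. We call a nonnegative matrix $\Gamma=(\gamma_{ij})$ a *gain matrix* if
$$|G_j|\,|\alpha_i(x,z,F)-\alpha_i(x,z,G)|\leqslant\gamma_{ij}|F_j-G_j| \tag{5.2}$$
whenever $F$ and $G$ differ only in block $j$.

The fluxes (5.1) arise from the costs
$$J_i(u)=\int_\Omega\Big(\tfrac12\alpha_i(x,u,Du)|Du_i|^2+\ell_i(x,u,Du)\Big)dx-\langle f_i,u_i\rangle. \tag{5.3}$$
We call the game (5.3) *admissible* if the following hold:

- $\alpha_i$ is independent of $(z_i,F_i)$;
- $\ell_i$ is independent of $F_i$, and is convex and differentiable in $z_i$;
- the costs are finite, and the assumptions of Section 2 hold with (5.1) and $b_i=D_{z_i}\ell_i$.

THEOREM 5.1. *If (5.1) has a gain matrix of spectral radius at most $1$, then $a$ is of class $(S)_{\rm loc}$. In particular, every admissible game with such a gain matrix has a Nash equilibrium in $K$.*

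*Proof.* Fix $(x,z)$ and let $\nu\in\mathcal Y(G)$ be balanced. Put $Z_i=F_i-G_i$, so that $\int Z_i\,d\nu=0$. Write $\|\cdot\|$ for the norm of $L^2(\nu)$, and suppose that $I_0=\{i:\|Z_i\|>0\}$ is nonempty. The identity $d_i(\nu)=0$ reads
$$\int\alpha_i|Z_i|^2d\nu=-\int\alpha_i\,G_i:Z_i\,d\nu=-\int\big(\alpha_i-\alpha_i(G)\big)\,G_i:Z_i\,d\nu. \tag{5.4}$$

For $i\in I_0$, the left side is strictly larger than $\|Z_i\|^2$. Otherwise $\alpha_i=1$ almost everywhere on $\{Z_i\ne0\}$, the middle term would vanish, and so would $Z_i$. The Cauchy–Schwarz inequality now gives
$$\|Z_i\|<|G_i|\,\|\alpha_i-\alpha_i(G)\|,\qquad i\in I_0.$$
In particular $G_i\ne0$ for $i\in I_0$.

Put $\epsilon_i=\|Z_i\|/|G_i|$ for $i\in I_0$, and $\epsilon_i=0$ otherwise. Changing one block at a time and using (5.2), we obtain $\|\alpha_i-\alpha_i(G)\|\leqslant(\Gamma\epsilon)_i$. Hence $\Gamma\epsilon\geqslant\kappa\epsilon$ for some $\kappa>1$, and $\Gamma^k\epsilon\geqslant\kappa^k\epsilon$ for all $k$. This contradicts the bound on the spectral radius. Thus $\nu=\delta_G$, and Corollary 4.2 applies. □

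EXAMPLE 5.1. For $s,t\geqslant0$,
$$t\,\Big|\frac1{1+s^2}-\frac1{1+t^2}\Big|=\frac{t(s+t)}{(1+s^2)(1+t^2)}\,|s-t|\leqslant|s-t|.$$
So the game (1.2) has a gain matrix with zero diagonal and $\gamma_{12}=\gamma_{21}=\varepsilon$. For $0<\varepsilon\leqslant1$ it has a Nash equilibrium in every dimension, for every $f$ and all constraints satisfying (A3).

The constant $1$ in Theorem 5.1 cannot be increased.

THEOREM 5.2. *For every $\gamma>1$ there is an admissible, unconstrained game of three scalar players on $\Omega=(-1,1)$ that has a gain matrix of spectral radius $\gamma$ and no Nash equilibrium.*

*Proof.* Put $\alpha(t)=\min\{\max\{|t|,1\},\gamma\}$. We first check that
$$|t|\,|\alpha(s)-\alpha(t)|\leqslant\gamma|s-t|.$$
This is clear if $|t|\leqslant\gamma$ or $\alpha(s)=\alpha(t)$. Otherwise $y=\alpha(s)$ satisfies $|s|\leqslant y<\gamma<|t|$, and $|t|(\gamma-y)\leqslant\gamma(|t|-y)\leqslant\gamma|s-t|$. Thus the conductivities
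$$\alpha_1=\alpha(F_2),\qquad\alpha_2=\alpha(F_1),\qquad\alpha_3=1$$
have a gain matrix whose only nonzero entries are $\gamma_{12}=\gamma_{21}=\gamma$.

Fix $t_0\in(1,\gamma)$ and put $\Sigma=[1,\gamma]^2\cup[-\gamma,-1]^2$. Let $H:R^2\to[0,1]$ be continuous, zero outside $\Sigma$, and equal to $1$ at $\pm(t_0,t_0)$. Put $\theta(t)=\min\{t^+,1\}$. Let $\omega$ be a continuous function on $[-1,1]$ that is approximately differentiable at almost no point; such functions exist by [20]. Define
$$\ell_1=\ell_2=\tfrac12\big(z_1-z_2-\omega(x)\theta(z_3)\big)^2,\qquad\ell_3=-H(F_1,F_2)z_3,$$
$$\langle f_1,v\rangle=\langle f_2,v\rangle=t_0^2\int_\Omega\operatorname{sgn}(x)\,v'\,dx,\qquad f_3=0.$$
Then $|b|\leqslant C(1+|z|)$ and $b\cdot z\geqslant-C|z|$, so the game is admissible.

Suppose that $u$ is an equilibrium. Put $w=u_1-u_2$ and $\sigma=\alpha(u_2')u_1'-\alpha(u_1')u_2'$. The Euler equations give
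$$\sigma'=2\big(w-\omega\,\theta(u_3)\big),\qquad-u_3''=H(u_1',u_2'). \tag{5.5}$$
In particular $u_3$ is concave, so either $u_3>0$ throughout $\Omega$ or $u_3=0$.

Suppose first that $u_3>0$. Almost everywhere on $\{\sigma=0\}$ we have $\sigma'=0$, and hence $\omega=w/\theta(u_3)$. The right side is differentiable almost everywhere. If this set had positive measure, $\omega$ would be approximately differentiable at almost all of its points. Therefore $\sigma\neq0$ a.e. But $\sigma=0$ wherever $(u_1',u_2')\in\Sigma$. So $H(u_1',u_2')=0$ a.e., and (5.5) gives $u_3=0$, a contradiction.

Suppose next that $u_3=0$. Since $t/\alpha(t)$ is nondecreasing, $\sigma w'\geqslant0$. Testing the first equation in (5.5) with $w$ gives $\int_\Omega(\sigma w'+2w^2)=0$, so $w=0$. The Euler equation of the first player now says that $\alpha(u_1')u_1'-t_0^2\operatorname{sgn}x$ is constant. Since $t\alpha(t)$ is strictly increasing, the only solution in $H_0^1(\Omega)$ is $u_1=t_0(|x|-1)$. Then $H(u_1',u_2')=1$, which contradicts (5.5) and $u_3=0$. □

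Our last result shows that Theorem 5.1 is not a case of any existence theorem valid on all bounded closed convex sets.

THEOREM 5.3. *Let $\alpha_1,\alpha_2:R\to[1,\infty)$ be even, nonconstant, bounded $C^1$ functions with bounded derivatives. For every $\Omega$ there are nonempty bounded closed convex sets $\hat K_1,\hat K_2\subset H_0^1(\Omega)$ on which the game*
$$J_1(u)=\frac12\int_\Omega\alpha_1(|Du_2|)|Du_1|^2dx,\qquad J_2(u)=\frac12\int_\Omega\alpha_2(|Du_1|)|Du_2|^2dx$$
*has no Nash equilibrium.*

*Proof.* Put $s(t)=(\alpha_1(t_2)t_1,\ \alpha_2(t_1)t_2)$ for $t\in R^2$. Choose $\tau_1,\tau_2$ with $\alpha_2'(\tau_1)\alpha_1'(\tau_2)\neq0$. For real $R_1,R_2$, set
$$t^A=(R_1,\tau_2),\qquad t^B=(\tau_1,R_2),\qquad M^0=Ds(t^A)+Ds(t^B).$$
The diagonal entries of $M^0$ are bounded independently of $R_1,R_2$, while
$$M^0_{12}=\alpha_1'(\tau_2)R_1+O(1),\qquad M^0_{21}=\alpha_2'(\tau_1)R_2+O(1).$$
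Fix $R_1,R_2$ so that $\det M^0<0$.

In a ball compactly contained in $\Omega$, take two disjoint annuli $A,B$ of equal measure, concentric with the ball. Choose radial functions $\chi_1,\chi_2,\dots$ which, on each annulus with normalized Lebesgue measure, are independent standard Gaussian variables. For $c_i\in\ell^2$, put $Z_i=\sum_lc_{i,l}\chi_l$. Let $u_i[c_i]$ be the radial function that vanishes outside the ball and has radial derivative $t_i^A+Z_i$ on $A$, $t_i^B+Z_i$ on $B$, and zero elsewhere. The map $c_i\mapsto u_i[c_i]\in H_0^1(\Omega)$ is an affine isometry up to a constant factor.

By Gaussian integration by parts, the gradient of $J_i$ with respect to $c_i$ is
$$|A|\sum_jM_{ij}(c)\,c_j,\qquad\text{where }M(c)=\mathbb E\big[Ds(t^A+Z)+Ds(t^B+Z)\big].$$
Here $M_{22}(c)\geqslant2$. Since $Ds$ is continuous and has linear growth, $M(c)\to M^0$ as $c\to0$. Fix $L>|M^0_{21}|/M^0_{22}$, and choose $\delta>0$ so that
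$$\det M(c)<0,\qquad|M_{21}(c)|<L\,M_{22}(c)\qquad\text{whenever }\|c_1\|\leqslant\delta,\ \|c_2\|\leqslant L\delta.$$

Let $D_2$ be the closed ball of radius $L\delta$ about $0$ in $\ell^2$. Following an idea of Ernst and Théra [21], put $\mu_l=1+2^{-l}$ and
$$D_1=\Big\{y\in\ell^2:\ y_l\geqslant\delta2^{-l}\ \ \forall l\geqslant1,\quad\sum_l\mu_ly_l^2\leqslant\delta^2\Big\}.$$
The point $(\delta2^{-l})_l$ satisfies the quadratic constraint strictly. Let $\hat K_i=u_i[D_i]$.

Suppose that $(c_1,c_2)$ gives an equilibrium, and write $M=M(c)$. The second player's optimality condition says that $c_2$ is the projection of $-(M_{21}/M_{22})c_1$ onto $D_2$. This point lies in $D_2$, so it equals $c_2$. The first player's gradient is therefore $|A|(\det M/M_{22})c_1$, a negative multiple of $c_1$. Hence $y=c_1$ maximizes the linear functional $\langle y,\cdot\rangle$ on $D_1$.

All coordinates of $y$ are positive, so the quadratic constraint is active. Thus $y_l>\delta2^{-l}$ for some $l$. Choose $\kappa\in(\mu_{l+1}/\mu_l,1)$. For $\tau>0$, decrease $y_l$ by $\tau/(\mu_ly_l)$ and increase $y_{l+1}$ by $\kappa\tau/(\mu_{l+1}y_{l+1})$. The quadratic form changes by $2(\kappa-1)\tau+O(\tau^2)$, so the new point lies in $D_1$ for small $\tau$. The linear functional increases by $\tau(\kappa/\mu_{l+1}-1/\mu_l)>0$, a contradiction. □

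*Remark 5.1.* For the games of Theorem 5.3, no nonzero constant matrix $\Lambda$ satisfies (1.1). Indeed, let $e\in R^n$ be a unit vector. Apply (1.1) to the measures (2.1) with $\nu=\delta_G$, $G=t\otimes e$ and $H=\tau\eta\otimes e$, and let $\tau\to0$. This gives $\eta\cdot\Lambda Ds(t)\eta\geqslant0$ for all $t,\eta\in R^2$. Taking $t=t^A$ and $R_1\to\pm\infty$ shows that the first column of $\Lambda$ vanishes. Taking $t=t^B$ and $R_2\to\pm\infty$ shows the same for the second.
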